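# Tight Bounds for Learning Small Decision Trees from Data of Low Rank-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a smallest decision tree for Boolean data is known to be fixed-parameter tractable in the rank-width $k$ of the incidence graph, with a time bound that is triple-exponential in $k$. We give an algorithm that runs in time $2^{O(2^k)}n^{O(1)}$ and prove that time $2^{o(2^k)}n^{O(1)}$ is impossible under the Exponential Time Hypothesis. The algorithm also accommodates any number of outliers. It rests on a gluing lemma, which shows that a decision tree interacts with a cut of rank $k$ only through its behaviour on $2^k$ points. We also answer two open questions about extensions: minimizing depth is NP-hard at rank-width one, and minimizing size is NP-hard at constant width if one feature has an unbounded ordered domain.

## Introduction

A decision tree (DT) classifies an example by testing its features one at a time, and the fewer nodes it has, the easier it is to inspect. We study how fast a smallest DT can be found for a *classification instance* (CI), that is, a set $E$ of positive and negative examples over a set $F$ of Boolean features. Throughout, $n=|E|+|F|$.

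NP-hardness results for optimal DTs go back to Hyafil and Rivest (1976). Ordyniak and Szeider (2021) began the parameterized analysis of the problem, which has since been extended to large domains (Eiben et al. 2023), few features (Kobourov et al. 2023) and outliers (Gahlawat and Zehavi 2024). Dabrowski et al. (2024) considered the structure of the *incidence graph* $G(E)$, which joins each example to the features that are true for it. They proved that the problem is fixed-parameter tractable in the rank-width of $G(E)$.

Their algorithm takes time $2^{O(w8^w)}n$ on an NLC-expression with $w$ labels. Rank-width $k$ only guarantees $w=2^{O(k)}$ (Oum and Seymour 2006), so the resulting dependence on $k$ is triple-exponential. To our knowledge, this is the best bound known.

Our main result removes one exponential and determines the remaining exponent up to a constant factor (see Corollary 3 and Theorem 11).

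> *A smallest DT for a CI of rank-width $k$ can be computed in time $2^{O(2^k)}n^{O(1)}$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be computed in time $2^{o(2^k)}n^{O(1)}$.*

Both statements also hold for NLC-width and for treewidth. The algorithm runs in polynomial time whenever $k\le\log_2\log_2 n+O(1)$. It also works for any fixed number of classes, and with an arbitrary budget of misclassified examples.

Dabrowski et al. asked whether their theorem extends to depth and to unbounded ordered domains. Unless P = NP, neither variant has a polynomial-time algorithm even at constant width.

- *Minimizing the depth of a DT is NP-hard for CIs of rank-width one and treewidth two* (Theorem 13).
- *Minimizing the size of a DT is NP-hard at constant width if a single feature may have an unbounded ordered domain* (Theorem 12).

In their conclusion, Dabrowski et al. remark without proof that their approach gives an XP-algorithm for depth. The first result shows that this remark cannot hold unless P = NP; their theorem on size is unaffected. For ordered domains, W[1]-hardness already follows from the hardness for the number of features (Kobourov et al. 2023). The second result also excludes XP-algorithms.

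Like Dabrowski et al., we use dynamic programming, and we owe to their *DT skeletons* the idea of storing a DT with the tests that are irrelevant across a cut contracted. We replace skeletons by hierarchical partitions of a vector space of dimension at most $k$. This *boundary space* is a standard tool for represented matroids (Hliněný 2006; Jeong, Kim, and Oum 2021), and applies here through the correspondence between bipartite graphs and binary matroids (Oum 2005). Our contribution is to show that these partitions suffice for gluing DTs, that there are only $2^{O(2^k)}$ of them, and that they can be combined within the same bound.

The ETH lower bound passes information through a separator of logarithmic size, as do other double-exponential lower bounds for problems in NP (Foucaud et al. 2024). The reduction for depth uses an all-zero example to force a hitting set, a device also used by Ordyniak and Szeider (2021).

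## Preliminaries

**Graphs and Rank-width** Let $G$ be a graph with vertex set $V$. The *cut-rank* $\rho(X)$ of $X\subseteq V$ is the rank over $\mathbb F_2$ of the submatrix of the adjacency matrix with rows $X$ and columns $V\setminus X$. A *rank decomposition* is a rooted tree $B$ with leaf set $V$ in which every inner node has two children. We write $V_b$ for the set of leaves in the subtree rooted at $b$. The *width* of $B$ is $\max_b\rho(V_b)$, and the *rank-width* $rw(G)$ is the least width of a rank decomposition. The following is Theorem 1.1 of Korhonen and Oum (2026), applied to $\rho$.

**Proposition 1.** *Given an $n$-vertex graph $G$ and an integer $k$, one can in time $2^{O(k^2)}n^{O(1)}$ find a rank decomposition of width at most $k$ or determine that $rw(G)>k$.*

A *$w$-NLC-expression* builds a graph from single vertices with labels in $[w]=\{1,\dots,w\}$ by two operations. One applies a map $[w]\to[w]$ to the labels. The other forms the disjoint union of two graphs and adds all edges between them that correspond to chosen ordered pairs of labels. The least $w$ that suffices for $G$ is its *NLC-width* $nlcw(G)$. Equally labelled vertices of a subexpression have the same neighbours outside it, so $rw(G)\le nlcw(G)$. For treewidth, we have $rw(G)\le tw(G)+1$ (Oum 2008).

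**Classification Problems** A CI consists of a set $F$ of features and a set $E$ of examples, both finite and non-empty. Each example $e$ has a vector in $\mathbb F_2^F$, which we also denote by $e$, and a class in $[c]$. Unless stated otherwise, $c=2$ and the classes are called positive and negative. The graph $G(E)$ has vertex set $V=E\cup F$ and an edge $\{e,f\}$ whenever $e(f)=1$.

We call the elements of $\mathbb F_2^F$ *points*, and regard a feature $f$ as the function $x\mapsto x(f)$. For a set $Z$ of points, let $Z[f=a]=\{x\in Z\mid x(f)=a\}$. A *subcube* is the set of all points with prescribed values on some features.

**Decision Trees** In a DT, every leaf carries a class, and every inner node carries a feature and has a $0$-child and a $1$-child. A point $x$ starts at the root and moves from a node with feature $f$ to its $x(f)$-child. It is assigned the class of the leaf that it reaches. The *size* of a DT is its number of nodes, and its *depth* is the largest number of inner nodes on a root-to-leaf path. A DT with $\ell$ leaves has size $2\ell-1$, so we may minimize leaves instead of nodes.

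| DECISION TREE SIZE WITH OUTLIERS (DTSO) | |
|---|---|
| Input: | A CI $E$ and an integer $t$ with $0\le t\le \lvert E\rvert$. |
| Task: | Find a smallest DT that misclassifies at most $t$ examples, or report that none exists. |

DTS is the special case $t=0$. DTD asks for a DT of least depth that classifies all examples correctly.

## An Optimal Algorithm for Rank-width

We first state the result for a given decomposition.

**Theorem 2.** *Let $E$ be a CI with $c\ge2$ classes, given with a rank decomposition $B$ of $G(E)$ of width $k$. Then DTSO can be solved in time*
$$c^{O(2^k)}(t+1)^2\,n+2^{O(k)}n^2.$$

Applying Proposition 1 for $k=0,1,2,\dots$ produces an optimal decomposition. Since $k^2=O(2^k)$, we obtain the following.

**Corollary 3.** *DTS and DTSO can be solved in time $2^{O(2^k)}n^{O(1)}$, where $k$ is the rank-width, the NLC-width or the treewidth of $G(E)$. No decomposition needs to be given.*

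We prove Theorem 2 in the rest of this section. Following Dabrowski et al., once a set $X\subseteq V$ is fixed, we call its examples and features *old* and all others *novel*.

### Informal Description of the Algorithm

The two sides of a cut interact in two ways: old features are tested on novel examples, and novel features are tested on old examples. Both interactions are visible on a hybrid point that takes its old coordinates from a novel example and its novel coordinates from an old example. All hybrids lie in a subspace $H$, whose dimension is the rank of the cut.

We run a DT on $H$ and remember only how it splits $H$ and which classes it assigns. We call this a *pattern*. If a DT for the old side and a DT for the novel side have the same pattern on $H$, they can be interleaved. A test that splits the current part of $H$ is shared by the two trees. Every other test can be inserted without affecting the opposite side.

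There are few patterns on $H$, because each split lowers the dimension by one. Most nodes of a deep pattern have small dimension, and such nodes have few possible splits. The number of patterns is therefore only exponential in $|H|\le2^k$.

At an inner node of $B$, three cuts meet. For each triple of patterns on their subspaces, a second dynamic program finds a smallest common extension in time $2^{O(k)}$.

### Formal Definition of Records and Preliminary Results

A *pattern* on a non-empty set $Z$ of points is one of the following:

- a *leaf* $(Z,\gamma)$, where $\gamma\in[c]$;
- an ordered pair $P=(P^0,P^1)$ such that, for some feature $f$ that is not constant on $Z$, each $P^a$ is a pattern on $Z[f=a]$. We then say that $f$ *realizes* $P$.

The realizing feature is not part of the pattern, and it need not be unique. The only pattern on $\emptyset$ is the *empty pattern*, which has no leaves. We view patterns as trees and write $\ell(P)$ for the number of leaves of $P$. The leaves partition $Z$, so $P$ assigns a class to every point of $Z$.

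For $Y\subseteq Z$, the *restriction* $P|Y$ is defined as follows. It is empty if $Y=\emptyset$. Otherwise, $(Z,\gamma)|Y=(Y,\gamma)$, and for $P=(P^0,P^1)$ realized by $f$,
$$
P|Y=\begin{cases}
P^a|Y & \text{if $f$ has constant value $a$ on $Y$,}\\
\bigl(P^0|Y[f=0],\ P^1|Y[f=1]\bigr) & \text{if $f$ is not constant on $Y$.}
\end{cases}
$$

**Observation 4.** *Let $P$ be a pattern on $Z\ne\emptyset$, and let $Y'\subseteq Y\subseteq Z$.*

1. *$P|Y$ is a pattern on $Y$. Its leaves are the non-empty intersections of $Y$ with the leaves of $P$, with the same classes. Also, $P|Z=P$ and $(P|Y)|Y'=P|Y'$.*
2. *The point set of each leaf of $P$ is the intersection of $Z$ with a subcube.*
3. *Some DT with $\ell(P)$ leaves classifies $Z$ as $P$ does. Conversely, for every DT, some pattern on $Z$ with at most as many leaves classifies $Z$ as the DT does.*

*Proof.* The first two statements follow by induction on $P$. To turn $P$ into a DT, place a realizing feature at every inner node. For the converse, run the DT on $Z$ and skip every test that is constant on the points reaching it. □

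For $X\subseteq V$, let $S(X)\subseteq\mathbb F_2^F$ be the span of the examples in $X$ and the unit vectors of the features in $X$. The *boundary space* of $X$ is
$$H(X)=S(X)\cap S(V\setminus X).$$
Write each point as $x=(x',x'')$, where $x'$ consists of the old coordinates and $x''$ of the novel ones. Put
$$U(X)=\operatorname{span}\{e'\mid e\in E\setminus X\},\qquad W(X)=\operatorname{span}\{e''\mid e\in E\cap X\}.$$

**Lemma 5.** *We have $S(X)=\mathbb F_2^{F\cap X}\times W(X)$ and $S(V\setminus X)=U(X)\times\mathbb F_2^{F\setminus X}$. Consequently, $H(X)=U(X)\times W(X)$, and $\dim H(X)=\rho(X)$.*

*Proof.* The unit vectors in $S(X)$ allow arbitrary changes to the old coordinates, and the projection of $S(X)$ to the novel coordinates is $W(X)$. This gives the first equality, and the second is symmetric.

Since $G(E)$ is bipartite, the matrix of the cut consists of two blocks that share no row or column. One records old examples against novel features and has rank $\dim W(X)$. The other records old features against novel examples and has rank $\dim U(X)$. □

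The next lemma will bound the number of records.

**Lemma 6.** *There are at most $(8c)^{2^i}$ patterns on an affine subspace $Z\subseteq\mathbb F_2^F$ of dimension $i$.*

*Proof.* We prove the stronger bound $N_i=(8c)^{2^i}/2^{i+3}$ by induction. Note that $N_0=c$ and $N_i=2^{i+1}N_{i-1}^2$. For $i=0$, the only patterns are the $c$ leaves.

For $i\ge1$, each feature restricts to an affine function on $Z$. There are $2^{i+1}-2$ non-constant affine functions, and each splits $Z$ into two affine subspaces of dimension $i-1$. Hence the number of patterns is at most $c+(2^{i+1}-2)N_{i-1}^2\le N_i$. □

We now prove the gluing lemma.

**Lemma 7.** *Let $X\subseteq V$ and $H=H(X)$. Let $A$ and $D$ be sets of points with $H\subseteq A\subseteq S(X)$ and $H\subseteq D\subseteq S(V\setminus X)$.*

1. *Every pattern $R$ on $A\cup D$ satisfies $\ell(R)=\ell(R|A)+\ell(R|D)-\ell(R|H)$.*
2. *If $P$ is a pattern on $A$ and $Q$ is a pattern on $D$ with $P|H=Q|H$, then some pattern $R$ on $A\cup D$ satisfies $R|A=P$ and $R|D=Q$.*

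*If patterns are stored as DTs and the points of $H$ are listed, the pattern in the second statement can be found in time $O(|H|(\ell(P)+\ell(Q)))$.*

*Proof.* For a subcube $C=C'\times C''$, write $A_C$, $D_C$ and $H_C$ for the intersections of $A$, $D$ and $H$ with $C$. Put $U_C=U(X)\cap C'$ and $W_C=W(X)\cap C''$. By Lemma 5,
$$A_C\subseteq C'\times W_C,\qquad D_C\subseteq U_C\times C'',\qquad H_C=U_C\times W_C\subseteq A_C\cap D_C.$$
This has three consequences.

- **(a)** $H_C$ is non-empty if and only if both $A_C$ and $D_C$ are non-empty.
- **(b)** If $H_C\ne\emptyset$, then every point of $D_C$ agrees with some point of $H_C$ on all old features. Likewise, every point of $A_C$ agrees with some point of $H_C$ on all novel features.
- **(c)** If an old feature and a novel feature are equal as functions on $H_C$, then they are constant on $H_C$, because they depend on different factors of the product $U_C\times W_C$.

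By (a) and Observation 4, a leaf of $R$ meets both $A$ and $D$ exactly if it meets $H$. The first statement follows by inclusion–exclusion.

For the second statement, we prove a more general claim. Let $C$ be a subcube that meets $H$, and let $P$ and $Q$ be patterns on $A_C$ and $D_C$ with $P|H_C=Q|H_C$. Then some pattern $R$ on $A_C\cup D_C$ restricts to both $P$ and $Q$. Since $0\in H$, the second statement is the case $C=\mathbb F_2^F$. We use induction on $\ell(P)+\ell(Q)$.

*Case 1: $P=(P^0,P^1)$ is realized by a feature $f$ with constant value $a$ on $H_C$.* As $f$ is not constant on $A_C$, it is old by (b). Again by (b), it has constant value $a$ on $D_C$. Thus $C[f=a]$ contains $D_C$ and $H_C$, and $P^a|H_C=P|H_C=Q|H_C$. Apply induction to $C[f=a]$, $P^a$ and $Q$ to obtain $R^a$, and put $R^{1-a}=P^{1-a}$. Then $R=(R^0,R^1)$ is a pattern on $A_C\cup D_C$ realized by $f$. It satisfies $R|A_C=P$ and $R|D_C=R^a|D_C=Q$.

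*Case 2: $Q$ is realized by a feature that is constant on $H_C$.* This is symmetric to Case 1.

*Case 3: neither case applies.* Then each of $P$ and $Q$ is a leaf exactly if their common restriction to $H_C$ is a leaf. If they are leaves, they have the same class $\gamma$, and we take $R=(A_C\cup D_C,\gamma)$.

Otherwise, let $f$ realize $P=(P^0,P^1)$ and let $g$ realize $Q=(Q^0,Q^1)$. Neither feature is constant on $H_C$. Since $P|H_C=Q|H_C$, they are equal on $H_C$, and $P^a$ and $Q^a$ have the same restriction to $H_C[f=a]$ for $a=0,1$.

By (c), the two features are both old or both novel. If they are old, then they are equal on $D_C$ by (b), so $f$ also realizes $Q$. If they are novel, then $g$ also realizes $P$ for the same reason. We may therefore assume $f=g$. For $a=0,1$, apply induction to $C[f=a]$, $P^a$ and $Q^a$ to obtain $R^a$. Then $R=(R^0,R^1)$ is as required.

Each recursive call processes the root of $P$ or of $Q$, and no node is processed twice. A call only needs to evaluate the root features on $H_C$ and to check whether they are old. This gives the time bound. □

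For a node $b$ of $B$, let $H_b=H(V_b)$, and let $Z_b$ be the union of the spaces $H_{b'}$ over all nodes $b'$ of the subtree rooted at $b$. Since $S$ is monotone,
$$H_b\subseteq Z_b\subseteq S(V_b).\tag{1}$$
For an example $e$, we have $S(V\setminus\{e\})=\mathbb F_2^F$ and hence $e\in H(\{e\})$. Thus $Z_b$ contains the vector of every example in $V_b$.

A *record* for $b$ is a pair $(P,j)$, where $P$ is a pattern on $H_b$ and $0\le j\le t$. Its *value* $\mathrm{opt}_b(P,j)$ is the least number of leaves of a pattern $R$ on $Z_b$ that satisfies $R|H_b=P$ and misclassifies at most $j$ examples of $E\cap V_b$. A minimum over an empty set is $\infty$. By Lemmas 5 and 6, each node has at most $(8c)^{2^k}(t+1)$ records.

### Proof of the Main Result

For a leaf $b$, put $J_b=H_b$. For a node $b$ with children $b_1,b_2$, put $J_b=H_b\cup H_{b_1}\cup H_{b_2}$. The values at $b$ will be computed using only the points of $J_b$ and a small set of features, which we prepare first.

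**Lemma 8** (preprocessing)**.** *In total time $2^{O(k)}n^2$, one can compute for every node $b$ the sets $H_b$ and $J_b$, and a set $F_b$ of at most $8^k$ features such that every feature is equal on $J_b$ to a member of $F_b$.*

*Proof.* We compute bases of the spaces $W(V_b)$ from the leaves upwards. At a leaf, the space is spanned by at most one example. At an inner node, it is spanned by the projections to $F\setminus V_b$ of bases of $W(V_{b_1})$ and $W(V_{b_2})$.

We then compute bases of the spaces $U(V_b)$ from the root downwards. At the root, the space is $\{0\}$. An example outside $V_{b_1}$ lies outside $V_b$ or in $V_{b_2}$. So $U(V_{b_1})$ is spanned by the projections to $F\cap V_{b_1}$ of bases of $U(V_b)$ and $W(V_{b_2})$, and symmetrically for $b_2$.

Each step is a Gaussian elimination on $O(k+1)$ vectors of length at most $n$. By Lemma 5, we can now list $H_b$ and $J_b$ in time $2^{O(k)}n$ per node. The span of $J_b$ has dimension at most $3k$, and features are linear functions. They therefore have at most $8^k$ distinct restrictions to $J_b$, and one pass over $F$ finds a representative of each. □

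After this preprocessing, the patterns on $H_b$ can be listed in time $c^{O(2^k)}$ by following the proof of Lemma 6 with the features in $F_b$.

**Lemma 9** (leaf node)**.** *The values of all records for a leaf $b$ can be computed in time $c^{O(2^k)}(t+1)$.*

*Proof.* Here $Z_b=H_b$, and $V_b$ contains at most one example. The value of $(P,j)$ is $\ell(P)$ if $P$ misclassifies at most $j$ examples of $V_b$, and $\infty$ otherwise. □

**Lemma 10** (join node)**.** *Let $b$ have children $b_1$ and $b_2$. Given the values for $b_1$ and $b_2$, the values for $b$ can be computed in time $c^{O(2^k)}(t+1)^2$.*

*Proof.* Let $\mathbf P=(P_0,P_1,P_2)$ be a triple of patterns on sets $Y_0,Y_1,Y_2\subseteq J_b$ with non-empty union $Y$. An *extension* of $\mathbf P$ is a pattern $Q$ on $Y$ with $Q|Y_i=P_i$ for all $i$. Let $\mu(\mathbf P)$ be the least number of leaves of an extension. We claim that
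$$\mathrm{opt}_b(P_0,j)=\min\Bigl\{\mu(P_0,P_1,P_2)+\sum_{i=1}^2\bigl(\mathrm{opt}_{b_i}(P_i,j_i)-\ell(P_i)\bigr)\Bigr\},\tag{2}$$
where the minimum is over all records $(P_1,j_1)$ for $b_1$ and $(P_2,j_2)$ for $b_2$ with $j_1+j_2=j$.

*Correctness of (2).* Both $V_{b_2}$ and $V\setminus V_b$ are subsets of $V\setminus V_{b_1}$. Hence $J_b\subseteq S(V\setminus V_{b_1})$. Symmetrically, and using (1), we have $J_b\cup Z_{b_1}\subseteq S(V\setminus V_{b_2})$. So Lemma 7 applies to both of
$$(X,A,D)=(V_{b_1},Z_{b_1},J_b)\quad\text{and}\quad(X,A,D)=(V_{b_2},Z_{b_2},J_b\cup Z_{b_1}).\tag{3}$$
As $Z_b=J_b\cup Z_{b_1}\cup Z_{b_2}$, two applications of its first statement show that every pattern $R$ on $Z_b$ satisfies
$$\ell(R)=\ell(R|J_b)+\sum_{i=1}^2\bigl(\ell(R|Z_{b_i})-\ell(R|H_{b_i})\bigr).\tag{4}$$

Suppose that $R$ attains $\mathrm{opt}_b(P_0,j)$, and put $P_i=R|H_{b_i}$ for $i=1,2$. Choose $j_1+j_2=j$ so that $R$ misclassifies at most $j_i$ examples of $V_{b_i}$. By Observation 4, $R|J_b$ is an extension of $(P_0,P_1,P_2)$, and $\ell(R|Z_{b_i})\ge\mathrm{opt}_{b_i}(P_i,j_i)$. By (4), the left side of (2) is at least the right side.

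Conversely, consider a finite term on the right of (2). Let $Q$ attain $\mu(P_0,P_1,P_2)$, and let $R_i$ attain $\mathrm{opt}_{b_i}(P_i,j_i)$. Both $Q$ and $R_1$ restrict to $P_1$ on $H_{b_1}$, so we can glue them using the first triple in (3). The result restricts to $P_2$ on $H_{b_2}$, so we can glue it to $R_2$ using the second triple.

This gives a pattern $R$ on $Z_b$ with $R|J_b=Q$ and $R|Z_{b_i}=R_i$. It satisfies $R|H_b=P_0$ and misclassifies at most $j_1+j_2$ examples of $V_b$. By (4), its number of leaves equals the chosen term. This proves (2).

*Computing $\mu$.* If all non-empty members of $\mathbf P$ are leaves with the same class, then $\mu(\mathbf P)=1$. Otherwise, no extension is a leaf. In that case, call a feature $f$ *admissible* if it is not constant on $Y$ and realizes $P_i$ whenever it is not constant on $Y_i$. Put
$$\mathbf P^{f,a}=\bigl(P_i|Y_i[f=a]\bigr)_{i=0,1,2}.$$
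By the definition of restriction, a pattern $(Q^0,Q^1)$ on $Y$ realized by $f$ extends $\mathbf P$ if and only if $f$ is admissible and $Q^a$ extends $\mathbf P^{f,a}$ for $a=0,1$. Therefore
$$\mu(\mathbf P)=\min\bigl\{\mu(\mathbf P^{f,0})+\mu(\mathbf P^{f,1})\ \big|\ f\in F_b\text{ admissible}\bigr\}.$$

The recursion terminates because $|Y|$ decreases. For an admissible $f$, the pattern $P_i|Y_i[f=a]$ is $P_i$ itself, one of its two children, or empty. So every triple that arises consists of empty patterns and rooted subtrees of the three initial patterns. Each initial pattern has fewer than $2^{k+1}$ nodes, so at most $8^{k+1}$ triples arise. By storing their values, we compute $\mu(\mathbf P)$, and an optimal extension if there is one, in time $2^{O(k)}$.

Finally, (2) involves at most $(8c)^{3\cdot2^k}$ triples of patterns and $(t+1)^2$ pairs $(j_1,j_2)$ over all records for $b$. □

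*Proof of Theorem 2.* After applying Lemma 8, we compute the values for all $2n-1$ nodes of $B$ from the leaves upwards, using Lemmas 9 and 10. For the root $r$, the set $Z_r$ contains all example vectors. By Observation 4, $\min_P\mathrm{opt}_r(P,t)$ is therefore the least number of leaves of a DT that misclassifies at most $t$ examples.

If this value is finite, we trace the minimizing choices in (2) downwards. This selects one record at each node and one extension at each inner node. We then glue the selected patterns upwards, as in Lemma 10, storing them as DTs. Every pattern involved has at most $|Z_r|\le2^{k+1}n$ leaves. By Lemma 7, the $O(n)$ gluing steps take total time $2^{O(k)}n^2$. □

## Lower Bounds

All CIs in this section have two classes, and no outliers are allowed. Our first lower bound matches Corollary 3.

**Theorem 11.** *Unless the ETH fails, DTS cannot be solved in time $2^{o(2^k)}n^{O(1)}$, where $k$ is the rank-width, the NLC-width or the treewidth of $G(E)$.*

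An *ordered* feature takes values in an interval of integers, and a DT tests it by comparing it with a threshold. With ordered features, we let $G(E)$ have an edge for every non-zero value. Dabrowski et al. suggest measuring such instances by the rank-width of the complete bipartite graph on $E\cup F$ whose edges are coloured by the values (Kanté and Rao 2013). Here the values are encoded by elements of a field, and ranks are taken over that field. We call this the *coloured rank-width*.

**Theorem 12.** *DTS with ordered features is NP-hard, even if only one feature is non-Boolean, $G(E)$ has treewidth at most $4$, and the coloured rank-width is at most $6$ for every encoding.*

Our last result concerns Boolean features again.

**Theorem 13.** *DTD is NP-hard, even if $G(E)$ has rank-width $1$ and treewidth at most $2$.*

### A Reduction from Vertex Cover

One construction proves both Theorem 11 and Theorem 12. Let $\Gamma$ be a graph with $M\ge1$ edges and no isolated vertices, and let $\tau(\Gamma)$ be the size of a smallest vertex cover. We use a set $\mathcal A$ of *addresses* with $m$ coordinates, chosen in one of two ways:

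- in the *Boolean version*, $m=\lceil\log_2M\rceil+2$ and $\mathcal A=\{0,1\}^m$;
- in the *ordered version*, $m=1$ and $\mathcal A=\{0,\dots,3M-1\}$.

The *weight* $|a|$ of an address is the sum of its coordinates. In both versions, at least $M$ addresses have weight divisible by $3$. In the Boolean version, this holds because any $m-2$ bits can be completed to such an address. Assign to every edge $\varepsilon$ its own address $a_\varepsilon$ of weight divisible by $3$.

The CI $E_\Gamma$ has $m$ address features, two Boolean features $y$ and $z$, and a Boolean feature $g_v$ for every vertex $v$. Write $(a,\alpha\beta)$ for the point with address $a$, $y=\alpha$, $z=\beta$, and all vertex features equal to $0$. Write $(a,\alpha\beta,v)$ for the same point with $g_v$ changed to $1$. There are three kinds of examples.

1. Every address $a$ has two *frame examples*, $(a,00)$ and $(a,11)$. If $|a|$ is even, the first is negative and the second is positive. If $|a|$ is odd, the classes are reversed.
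2. There is a negative *blocker* $(a,10)$ whenever $|a|\equiv1\pmod3$, and a negative blocker $(a,01)$ whenever $|a|\equiv2\pmod3$.
3. Every edge $\varepsilon=uv$, with its ends in an arbitrary fixed order, has two positive examples $(a_\varepsilon,10,u)$ and $(a_\varepsilon,01,v)$. Their *owners* are $u$ and $v$, respectively.

**Lemma 14.** *In both versions, the least number of leaves of a DT that classifies $E_\Gamma$ correctly is $2|\mathcal A|+\tau(\Gamma)$.*

*Proof.* For the upper bound, test the features $g_v$ of a smallest vertex cover one after another, with a positive leaf for each answer $1$. If all answers are $0$, determine the address by a tree with $|\mathcal A|$ branches.

At each address, there remain two frame examples and at most one further example. A further example agrees with one frame example on $y$ and with the other on $z$. So one test, of $y$ or of $z$, separates the classes. The resulting DT has $\tau(\Gamma)+2|\mathcal A|$ leaves.

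For the lower bound, consider any correct DT. The points that reach a leaf form a *box*, that is, a product of one interval of allowed values for each feature. We use two properties of these boxes.

- **(i)** A box that allows addresses $a$ and $a'$ allows addresses of $\|a-a'\|_1+1$ consecutive weights. To see this, move in unit steps from the coordinatewise minimum of $a$ and $a'$ to their coordinatewise maximum.
- **(ii)** If the non-empty box of a leaf allows the value $0$ for every $g_v$, then it fixes $y$ or $z$. Otherwise, it would contain both frame examples of some address.

First, the box of a leaf reached by a frame example allows only one address. Otherwise, by (i), it would allow weights of both parities and so contain frame examples of both classes. Hence the frame examples reach $2|\mathcal A|$ distinct leaves. Call all other leaves *extra*.

Second, at least one of the two examples of each edge $\varepsilon$ reaches an extra leaf. Otherwise, both would reach the leaf of the unique positive frame example with address $a_\varepsilon$, contradicting (ii).

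Third, no leaf is reached by two examples with different owners. The box of such a leaf would allow $0$ for every $g_v$. By (ii), the two examples would belong to different edges. Their addresses $a\ne a'$ have weights divisible by $3$, so $\|a-a'\|_1\ge2$. By (i), the box would allow weights of all residues modulo $3$. It also allows $10$ or $01$ for $(y,z)$, so it would contain a blocker. This is impossible for a positive leaf.

Thus the owners of the examples that reach extra leaves form a vertex cover, and each extra leaf contributes at most one owner. There are therefore at least $\tau(\Gamma)$ extra leaves. □

Every example is adjacent to at most one feature $g_v$. So deleting the $m+2$ other features from $G(E_\Gamma)$ leaves a disjoint union of stars and isolated vertices, and $tw(G(E_\Gamma))\le m+3$.

*Proof of Theorem 11.* Use the Boolean version, for which $n=O(M)$. We build $G(E_\Gamma)$ with $m+4$ labels. First, introduce the address features, $y$ and $z$ with $m+2$ distinct labels. Call the other two labels *active* and *finished*. For each vertex $v$ in turn, add $g_v$ as active, add the examples owned by $v$ one at a time as finished, together with their edges, and then relabel $g_v$ as finished. Finally, add the remaining examples in the same way.

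All three widths are thus at most $m+4$, and $2^{m+4}=O(M)$. By Lemma 14, an algorithm with the stated running time would compute $\tau(\Gamma)$ in time $2^{o(M)}$. Under the ETH, Vertex Cover cannot be solved in time subexponential in the number of vertices plus edges (Impagliazzo, Paturi, and Zane 2001). □

*Proof of Theorem 12.* Use the ordered version. NP-hardness follows from Lemma 14, only the address feature is non-Boolean, and the treewidth is at most $m+3=4$.

For the coloured rank-width, order the vertices so that each of the stars above is consecutive. Take a decomposition whose sets $V_b$ are the singletons and the prefixes of this order. Without the address feature, $y$ and $z$, the matrix of colours is a linear combination of the adjacency matrices of a complete bipartite graph and of the star forest. These contribute at most $2$ and $1$ to the rank of each cut. The three omitted features contribute at most $3$ more. □

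### Hardness of Minimizing Depth

In the next reduction, the depth bound imposes deadlines on the tests along one path. The test that meets the deadline of a clause exactly will select a true literal.

*Proof of Theorem 13.* Satisfiability is NP-hard for CNF formulas in which every variable occurs at most three times (Tovey 1984). Let such a formula have non-empty clauses $K_1,\dots,K_r$. Let $s_j$ be the total number of literal occurrences in $K_1,\dots,K_j$, and put $d=s_r+2$. Two occurrences *conflict* if their literals are complementary. Each occurrence has at most two conflicts, and the conflicts form a forest of stars.

For each occurrence $o$ in $K_j$, create features $p_o$, $q_o$ and $h_{o,1},\dots,h_{o,d-s_j}$. Add two further features $u_1$ and $u_2$. We describe each example by the set of its true features.

- The negative examples are $\emptyset$, all sets $\{p_o\}$, and all sets $\{p_o,q_o,h_{o,i}\}$.
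- The positive examples are $\{u_1\}$, $\{u_2\}$, all sets $\{p_o,q_o\}$, and all sets $\{p_o,p_{o'}\}$ for conflicting $o$ and $o'$.

Without the features $h_{o,i}$ and the examples containing them, the incidence graph is a forest. The full graph arises by adding each $\{p_o,q_o,h_{o,i}\}$ as a twin of $\{p_o,q_o\}$, and then adding each $h_{o,i}$ as a pendant vertex. It is therefore distance-hereditary (Bandelt and Mulder 1986) and has rank-width $1$ (Oum 2005). Every block that contains a cycle is a complete bipartite graph with one side $\{p_o,q_o\}$, so the treewidth is at most $2$.

We show that a correct DT of depth at most $d$ exists if and only if the formula is satisfiable. Call the path followed by the example $\emptyset$ the *spine*, and number its tests from $1$.

Suppose that the formula has a satisfying assignment, and select one true occurrence in each clause. List all occurrences clause by clause, with the selected one last within its clause. Following this list, the spine tests $q_o$ if $o$ is selected and $p_o$ otherwise. It then tests $u_1$ and $u_2$, and ends in a negative leaf at depth $d$. No positive example reaches this leaf, because no two selected occurrences conflict. We complete the branches for the answer $1$ as follows, where $o$ lies in $K_j$.

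- After $u_1$ or $u_2$, place a positive leaf.
- The spine tests $q_o$ only at position $s_j$. After it, test all features $h_{o,i}$, and answer positive exactly if all are $0$. The depth is $s_j+(d-s_j)=d$.
- The spine tests $p_o$ only at a position at most $s_j-1$. After it, test $q_o$. If $q_o=1$, continue as in the previous case. If $q_o=0$, test the at most two features $p_{o'}$ of conflicting occurrences, and answer negative exactly if all are $0$. The depth is at most $\max\{d,s_j+2\}=d$.

This DT classifies all examples correctly.

Conversely, consider a correct DT of depth at most $d$. The spine must test a feature of every positive example. The $d$ sets $\{p_o,q_o\}$, $\{u_1\}$ and $\{u_2\}$ are pairwise disjoint, so the spine contains exactly one test from each of them, and no other test. Let $\pi(o)$ be the position of the test from $\{p_o,q_o\}$.

Let $o$ lie in $K_j$. The positive example $\{p_o,q_o\}$ passes through the first $\pi(o)$ tests of the spine. Flipping $q_o$, or any one feature $h_{o,i}$, turns it into a negative example, so its path must test all these features. None of the $d-s_j$ features $h_{o,i}$ is on the spine, and neither is $q_o$ if the spine tests $p_o$. Hence
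$$\pi(o)\le s_j,\qquad\text{and}\qquad\pi(o)\le s_j-1\ \text{ if the spine tests }p_o.$$

It follows that the $s_j$ occurrences of the first $j$ clauses occupy exactly the positions $1,\dots,s_j$. The occurrence $o_j$ at position $s_j$ therefore lies in $K_j$, and the spine does not test $p_{o_j}$. If two occurrences $o_i$ and $o_j$ conflicted, the positive example $\{p_{o_i},p_{o_j}\}$ would follow the whole spine and be misclassified. So the literals of $o_1,\dots,o_r$ can all be made true, and the formula is satisfiable. □

## Conclusion

Under the ETH, the optimal dependence on rank-width for learning a smallest DT is $2^{\Theta(2^k)}$, and the same holds for NLC-width and treewidth. Allowing outliers costs only a polynomial factor. In contrast, minimizing depth, or allowing one feature with a large ordered domain, makes the problem NP-hard at constant width.

We have not optimized the constant in the exponent of Theorem 2, and we leave open whether its dependence on the number of classes is necessary. For depth, Theorem 13 leaves the case in which the incidence graph is a forest. It also raises the question of how well the least depth can be approximated at bounded rank-width.
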